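# Confidence Bands in Nonparametric Regression With Locally Cross-Validated Bandwidths

Claude

*Autonomous unpublished manuscript*

The bias-corrected confidence band of Eubank and Speckman (1993) is extended from one data-selected bandwidth to $J$ bandwidths, each chosen by generalized cross-validation on its own block of the design. The same observations serve for selection and inference. We assume an equally spaced design, a periodic curve with Hölder continuous second derivative, identically distributed independent errors with more than $5/2$ moments, and blocks at least five times as long as the largest candidate bandwidth. The usual band is asymptotically exact if $J=o(n^{1/5}/\log n)$. Under a kernel condition, verified for the Epanechnikov kernel, and with a sufficiently wide search interval, this order is sharp. Beyond it the coverage tends to an explicit limit below the nominal level, as low as 84% for a 95% Epanechnikov band. Under the same conditions, a closed-form adjustment restores the nominal level on both sides of the threshold.

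KEY WORDS: Bias correction; Extreme values; Generalized cross-validation; Slepian model; Variable bandwidth.

## 1. INTRODUCTION

When the curvature of a regression function varies, it is natural to let the data choose different amounts of smoothing in different places. Methods for doing so have long been available (Hall and Schucany 1989; Vieu 1991; Fan and Gijbels 1995). Much less is known about their effect on a simultaneous confidence band. This article determines that effect for blockwise cross-validation and shows how to remove it.

Suppose that
$$y_r=\mu(t_r)+\varepsilon_r,\qquad t_r=r/n,\quad r=1,\dots,n,\tag{1}$$
where the errors are independent and identically distributed with mean 0 and variance $\sigma^2>0$. The curve is estimated by
$$\mu_\lambda(t)=\frac1{n\lambda}\sum_{r=1}^n y_rK\left(\frac{t-t_r}{\lambda}\right).\tag{2}$$
Eubank and Speckman (1993) combined a bias correction with the extreme-value limit of Bickel and Rosenblatt (1973). Their band is asymptotically exact if the errors have more than 19 moments and a single bandwidth $\hat\lambda$ is used, with
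$$(\hat\lambda-\lambda_0)/\lambda_0=O_p(n^{-1/10})\tag{3}$$
for the asymptotically optimal global bandwidth $\lambda_0$.

Condition (3) lets one treat the bandwidth as nonrandom. This can fail for local selection. A band misses the curve where the noise has a peak of about $\sqrt{2\log(1/\lambda)}$ standard errors. Such a peak changes a residual sum of squares by an amount of order $\log n$. On a short block, that is enough to move the bandwidth at the very place where coverage is decided.

Bands with bias correction or undersmoothing have since been developed for local polynomials and the bootstrap (Neumann and Polzehl 1998; Xia 1998; Claeskens and Van Keilegom 2003), time series (Zhao and Wu 2008), and additive models (Kim and Choi 2026). In this line of work the bandwidth is either deterministic or has no first-order random effect.

Adaptive bands do allow bandwidths that remain random. Giné and Nickl (2010) selected the resolution on a separate subsample. Patschkowski and Rohde (2019) also split the sample, selected local bandwidths, and proved a lower bound on coverage. Chernozhukov, Chetverikov, and Kato (2014) avoided splitting by taking a supremum over all candidate bandwidths; their exactness statement concerns a single candidate. Armstrong and Kolesár (2018) protected intervals at a fixed point by a similar supremum. The adaptive bands have guarantees over whole smoothness classes, which are not sought here.

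To our knowledge, no earlier result gives the limiting coverage of a full-sample band when local bandwidth selection matters to first order. We obtain this limit, locate the block length at which selection begins to matter, and construct an exact band. The Eubank–Speckman theorem is recovered by taking one block.

Section 2 states the theorem and its conditions. Section 3 works out the Epanechnikov kernel, and Section 4 contains closing remarks. The proof is in the Appendix.

## 2. BIAS-CORRECTED BANDS WITH LOCAL BANDWIDTHS

Regard $[0,1]$ as a circle, so that differences such as $t-t_r$ are reduced to $[-1/2,1/2)$. Let $K$ and $K^*$ vanish outside $[-1,1]$ and satisfy
$$\int K=1,\qquad \int xK=\int K^*=\int xK^*=0,\qquad \int x^2K^*=2 .$$
Put $B=\frac12\int x^2K$, assumed nonzero, and $V^2=\int K^2$. The Eubank–Speckman bias correction is
$$b_\lambda(t)=\frac{B\lambda^2}{n\lambda^{15/7}}\sum_{r=1}^n y_rK^*\left(\frac{t-t_r}{\lambda^{5/7}}\right).$$

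Divide the circle into $J=J_n$ blocks $T_j=((j-1)/J,\,j/J]$. Fix $c_+>0$, and let $\tilde\lambda_j$ minimize
$$\mathrm{GCV}_j(\lambda)=\frac{\sum_{t_r\in T_j}(y_r-\mu_\lambda(t_r))^2}{(1-K(0)/n\lambda)^2}$$
over $[\lambda_-,\lambda_+]$, where $\lambda_-=n^{-1/5}(\log n)^{-2}$ and $\lambda_+=c_+n^{-1/5}$. We allow these minimizers or any other bandwidths $\hat\lambda_j$ with
$$\max_j|\hat\lambda_j/\tilde\lambda_j-1|=O_p(1/\log n).\tag{4}$$

The bands to be studied are
$$\mu_{\hat\lambda_j}(t)-b_{\hat\lambda_j}(t)\pm l_\alpha(\hat\lambda_j),\qquad t\in T_j,\quad j=1,\dots,J,\tag{5a}$$
where
$$l_\alpha(\lambda)=\frac{\hat\sigma V}{\sqrt{n\lambda}}\left\{\sqrt{-2\log\lambda}+\frac{C+x_\alpha+\psi(\lambda)}{\sqrt{-2\log\lambda}}\right\},\tag{5b}$$
$$C=\log\left(\frac{(\int K'^2)^{1/2}}{2\pi V}\right),\qquad x_\alpha=-\log\left(\frac{-\log(1-\alpha)}2\right).\tag{5c}$$
The *unadjusted band* has $\psi=0$. It is the Eubank–Speckman formula applied block by block.

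The effect of selection is described by
$$D(z)=V^{-2}\int(K-k_z*K)^2,\qquad k_z(x)=e^{-z}K(e^{-z}x).$$
This is the squared residual left when a kernel-shaped peak of unit norm is smoothed at $e^z$ times its own width. Under the conditions below, $D$ has three continuous derivatives. Write $D_1=D'(0)$ and $D_2=D''(0)$. We call $K$ *regular* if it is symmetric, $D_1>0$, $D_2>0$, and
$$\inf_{|z|\ge z_0}\{D(z)+D_1e^{-z}\}>D(0)+D_1\qquad\text{for every }z_0>0.\tag{6}$$
For a regular kernel, define
$$\Theta(p)=1+\frac{D_2}{D_1}\,\frac{p}{5-4p},\qquad 0\le p\le1 .$$
The *adjusted band* is (5) with
$$\psi(\lambda)=\log\Theta\left(\min\left\{1,\ \frac{2D_1J\lambda\log n}{5V^2}\right\}\right).\tag{7}$$

The number of blocks enters through
$$\gamma_n=\frac{2J\log n}{5V^2n^{1/5}} .$$
If $K$ is regular and $\gamma_n\to\gamma\in(0,\infty)$, let $h(t)$ be the positive root of
$$\frac{4B^2\mu''(t)^2}{\sigma^2V^2}\,h^5+\gamma D_1h=1,\tag{8}$$
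and set $p(t)=\gamma D_1h(t)$. If $\gamma=\infty$, set $h(t)=0$ and $p(t)=1$.

*Theorem.* Let $0<\alpha<1$. Assume (1), (4), and the following:

- (a) $E|\varepsilon_1|^q<\infty$ for some $q>5/2$, and $\hat\sigma/\sigma-1=o_p(1/\log n)$.
- (b) $\mu$ is twice differentiable on the circle, and $\mu''$ is Hölder continuous of order $\nu>0$.
- (c) $K$ and $K^*$ are Lipschitz on the line, and $K'$ has bounded variation.
- (d) $1\le J\le1/(5\lambda_+)$ and $\gamma_n\to\gamma\in[0,\infty]$.

Let $P_n$ be the probability that the band contains $\mu(t)$ for all $t$.

1. If $\gamma=0$, the unadjusted band has $P_n\to1-\alpha$.
2. If $\gamma>0$, $K$ is regular, and $c_+>\max_th(t)$, the unadjusted band has
$$P_n\to(1-\alpha)^{\bar\Theta}<1-\alpha,\qquad \bar\Theta=\int_0^1\Theta(p(t))\,dt.\tag{9}$$
3. If $K$ is regular, and either $\gamma=0$ or $c_+>\max_th(t)$, the adjusted band has $P_n\to1-\alpha$.

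The requirement on $c_+$ keeps the upper end of the search interval from interfering. It holds for every $\mu$ if $c_+\gamma D_1>1$, and hence always when $\gamma=\infty$. The requirement on $\hat\sigma$ is met by $\hat\sigma^2=\sum(y_{r+1}-y_r)^2/(2n)$, by the Marcinkiewicz–Zygmund law applied to the odd and even terms.

Part 1 contains the Eubank–Speckman theorem. Take $J=1$ and $c_+>n^{1/5}\lambda_0$. The Appendix shows that $\tilde\lambda_1/\lambda_0-1=O_p(1/\log n)$, so (3) implies (4). The reduction from 19 moments to $5/2$ comes from a standard strong approximation. The new content is the treatment of selection, up to and beyond $J$ of order $n^{1/5}/\log n$.

Part 2 shows that consistency of a local bandwidth does not justify the usual band. Suppose that $n^{1/5}/\log n\ll J\ll n^{1/5}$. At any fixed $t$ where $\mu''(t)\ne0$ and the locally optimal bandwidth is below $\lambda_+$, the ratio of the selected bandwidth to the optimal one tends to 1 in probability. Nevertheless, for a regular kernel the coverage tends to $(1-\alpha)^{1+D_2/D_1}$, whatever the curve.

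The factor $\Theta$ has a simple interpretation. In a block containing a high noise peak, the selected log bandwidth follows the log width of the peak with some slope $\vartheta<1$. The range of peak widths that match the selected bandwidth is thereby stretched by $1/(1-\vartheta)=\Theta$. The first-order condition for the bandwidth eliminates $\mu''$ from this factor, which is why (7) needs no estimate of curvature. A related derivative of a selected tuning parameter appears in the excess degrees of freedom of Tibshirani and Rosset (2019).

## 3. PROPERTIES FOR THE EPANECHNIKOV KERNEL

Let $K(x)=\frac34(1-x^2)$ on $[-1,1]$. This kernel satisfies its part of (c), and $V^2=3/5$. For $|x|\le2$,
$$K_2(x):=(K*K)(x)=\tfrac35-\tfrac34x^2+\tfrac38|x|^3-\tfrac3{160}|x|^5 .$$
With $\tilde D(h)=D(\log h)$, we have
$$V^2\tilde D(h)=K_2(0)-2\int K(x)K_2(hx)\,dx+\int K_2(x)K_2(hx)\,dx.$$
Integration gives
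$$\tilde D(h)=\begin{cases}\frac{55}{672}h^3-\frac{95}{8448}h^5,&h\le1,\\[3pt]
-1+\frac{h^2}2-\frac{5h^3}{32}+\frac{h^5}{256}+\frac1h-\frac1{2h^3}+\frac5{21h^4}-\frac1{66h^6},&1\le h\le2,\\[3pt]
1-\frac3{2h}+\frac1{2h^3}+\frac5{21h^4}-\frac1{66h^6},&h\ge2.\end{cases}$$
Thus $V^2D_1=2239/19712$ and $V^2D_2=5387/19712$.

To check (6), put $f(h)=\tilde D(h)+D_1/h$. The function $h^2f'(h)$ vanishes at 1 and is strictly increasing on $(0,1]$. On $[1,2]$ its derivative is $P_1(h)-P_2(1/h)$, where
$$P_1(h)=3h^2-\tfrac{15}8h^3+\tfrac{15}{128}h^5,\qquad P_2(x)=3x^3-\tfrac{20}7x^4+\tfrac5{11}x^6.$$
Now $P_1'(h)/h$ is convex, positive at 1, and negative at 2. Hence $P_1\ge\min\{P_1(1),P_1(2)\}=3/4$ on $[1,2]$. Also $P_2(x)\le3x^3-2.4x^4<3/4$ on $[0,1]$. It follows that $f$ decreases on $(0,1]$ and increases on $[1,2]$. For $h\ge2$,
$$f(h)\ge1-(1.5-D_1)/2>.34>.26>f(1).$$
The kernel is therefore regular, with $D_2/D_1=5387/2239$. Table 1 shows the size of the selection effect.

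*Table 1. The Factor $\Theta(p)$ and the Corresponding Coverage at Nominal Level .95*

| $p$ | 0 | .25 | .50 | .75 | .90 | 1 |
|---|---|---|---|---|---|---|
| $\Theta(p)$ | 1 | 1.150 | 1.401 | 1.902 | 2.547 | 3.406 |
| $.95^{\Theta(p)}$ | .950 | .943 | .931 | .907 | .878 | .840 |

The last column gives the limit (9) when $\gamma=\infty$. For finite $\gamma$, the limit is the geometric mean of $.95^{\Theta(p(t))}$ over $t$.

## 4. SUMMARY AND CONCLUSIONS

Under conditions (a)–(d), the Eubank–Speckman band tolerates separate cross-validation on $o(n^{1/5}/\log n)$ blocks. For regular kernels and a search interval that does not interfere, this order cannot be improved. The loss beyond it is given by (9) and is removed by (7), without sample splitting or an additional tuning parameter.

These are limits for a fixed curve. Several error terms in the proof decrease only as powers of $\log n$, and no claim is made about small samples. Sliding-window criteria, unequal variances, and nonperiodic curves are not covered.

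## APPENDIX: PROOF OF THE THEOREM

Take $\sigma=1$, $q<4$, and $\nu\le1$ without loss of generality. When $\gamma>0$, the hypotheses of part 2 are in force. The letter $c$ denotes a positive constant that may change. Bounds hold for large $n$, uniformly over blocks, locations, and bandwidths. Set
$$a^2=\tfrac25\log n,\qquad\delta=a^{-5/4},\qquad\ell=1/J,\qquad\theta=-\log(1-\alpha).$$
We use log bandwidths $s=\log\lambda$, always within distance 1 of $\mathcal S=[s_-,s_+]=[\log\lambda_-,\log\lambda_+]$. This interval has length $O(\log a)$. Write $\psi_s=\psi(e^s)$, and let $u(s)$ be the expression in braces in (5b). For both bands, $\psi_s$ is uniformly bounded and Lipschitz. Thus $u(s)=a+o(1)$, with Lipschitz constant $O(1/a)$.

Let $U(x)=\sum_{r\le nx}\varepsilon_r$. By Komlós, Major, and Tusnády (1976) and Major (1976), we may assume that there is a Wiener process $W=W_n$ with
$$\sup_{0\le x\le1}|U(x)-\sqrt nW(x)|=o_p(n^{1/q}).\tag{A.1}$$
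Extend both processes to have periodic increments, and define
$$g_{t,s}(x)=V^{-1}e^{s/2}k_s(t-x),\qquad G(t,s)=\int g_{t,s}\,dW,\qquad Y_s(t)=Ve^{-s/2}G(t,s).$$
For compactly supported $\phi$ of bounded variation,
$$\int\phi\left(\frac{t-x}\lambda\right)dW(x)=\int[W(t-\lambda y)-W(t)]\,d\phi(y).\tag{A.2}$$
In particular, $G(\cdot,s)$ is continuously differentiable.

Cut each block into equal cells of length between $\lambda_-/2$ and $\lambda_-$. On each cell let $m$ equal the midpoint value of $\mu''$, and put $\beta_s=\sqrt nBe^{2s}m$. The Gaussian version of the criterion is
$$Q_j(s)=\int_{T_j}(\beta_s+Y_s)^2dt-2\int_{T_j}(\beta_s+Y_s)\,dW+2K(0)\ell e^{-s},$$
with a pathwise Riemann–Stieltjes integral. Riemann sums show that $E\int_{T_j}Y_s\,dW=K(0)\ell e^{-s}$. Therefore
$$r_j(s):=EQ_j(s)=A_je^{4s}+V^2\ell e^{-s},\qquad A_j=nB^2\int_{T_j}m^2.$$
Because $n\lambda_+^5$ is bounded, $r_j$ and its first three derivatives are $O(\ell e^{-s})$. We drop $j$ when a single block is under discussion.

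Lemmas 1 and 2 reduce the problem to upcrossings of $|G|$. Lemma 3 describes the noise at an upcrossing. Lemmas 4–6 locate the bandwidth selected in its presence, and a Poisson approximation then combines the blocks. The first step follows the partial-sum method of Stadtmüller (1986) and Eubank and Speckman (1993).

*Lemma 1.* Uniformly in $t$, $j$, and $\lambda=e^s$,
$$V^{-1}\sqrt{n\lambda}\,[\mu_\lambda(t)-b_\lambda(t)-\mu(t)]=G(t,s)+O_p(n^{-c}),$$
$$\mathrm{GCV}_j(\lambda)-\sum_{t_r\in T_j}\varepsilon_r^2=Q_j(s)+O_p(n^{-c}\ell/\lambda_+).$$

*Proof.* All bandwidths $\lambda$ are $n^{-1/5+o(1)}$, so $n^{1/q}\le n^{-c}\sqrt{n\lambda}$. By (A.1), (A.2), and the analog of (A.2) for $U$, the standardized noise in $\mu_\lambda$ is $G+O_p(n^{-c})$. The same argument and Lévy's modulus of continuity give $\sqrt{n\lambda}(b_\lambda-Eb_\lambda)=O_p(a\lambda^{5/7})$. Taylor's formula and Riemann sum bounds give
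$$E\mu_\lambda-\mu=B\lambda^2\mu''+O(\lambda^{2+\nu}+(n\lambda)^{-1}),$$
$$Eb_\lambda=B\lambda^2\mu''+O(\lambda^{2+5\nu/7}+(n\lambda)^{-1}).$$
This proves the first assertion.

Similarly, $(E\mu_\lambda-\mu)'=O(\lambda^{1+\nu}+(n\lambda^2)^{-1})$ almost everywhere. Put $\chi=\sqrt n(\mu_\lambda-\mu)$ and $\chi_0=\beta_s+Y_s$. On a cell, use the norm given by supremum plus total variation. Applying (A.2) to $K$ and $K'$ yields
$$\|\chi_0\|=O_p(a\lambda^{-1/2}),\qquad\|\chi-\chi_0\|=O_p(n^{-c}\lambda^{-1/2}).$$
The oscillations of $W$ and $n^{-1/2}U-W$ on a cell are $O_p(a\lambda^{1/2})$ and $O_p(n^{-c}\lambda^{1/2})$.

The residual sum of squares on $T$, less $\sum_T\varepsilon_r^2$, equals
$$n^{-1}\sum_{t_r\in T}\chi(t_r)^2-2n^{-1/2}\int_T\chi\,dU.$$
Integration by parts shows that replacing this by $\int_T\chi_0^2-2\int_T\chi_0\,dW$ costs $O_p(n^{-c})$ per cell. There are $O(a^4\ell/\lambda_+)$ cells. Finally, the Marcinkiewicz–Zygmund law gives $\sum_T\varepsilon_r^2=n\ell+O_p(n^{2/q})$ uniformly over blocks. The denominator of GCV thus adds $2K(0)\ell/\lambda$, up to the stated error. ∎

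*Lemma 2.* With probability tending to 1,
$$|G(t,v)-G(t,s)|\le a^{-9/8}$$
for all $t,s,v$ such that $|v-s|\le2\delta$ and $|G(t,s)|\ge u(s)-1/a$.

*Proof.* Use a grid of mesh $a^{-6}$ in $s$ and $a^{-6}\lambda_-$ in $t$. By (A.2) and Lévy's modulus, $\sup|G|=O_p(a)$, and rounding to the grid changes $G$ by $O_p(a^{-2})$.

For grid points with $|v-s|\le3\delta$, let $\varrho$ be the correlation of $G(t,s)$ and $G(t,v)$. Since $K$ is Lipschitz, $1-\varrho=O(\delta^2)$. The variable $G(t,v)-\varrho G(t,s)$ is independent of $G(t,s)$ and has standard deviation $O(\delta)$. Hence
$$P\left(|G(t,s)|\ge u(s)-2/a,\ |G(t,v)-\varrho G(t,s)|>\tfrac12a^{-9/8}\right)=O(n^{-1/5}e^{-ca^{1/4}}).$$
Sum over the $n^{1/5}a^{O(1)}$ grid triples, and note that $a\delta^2=o(a^{-9/8})$. ∎

Fix a deterministic $\epsilon_n=o(1/a)$ tending to 0 slowly enough that $a^{-9/8}=o(\epsilon_n)$ and $a|\hat\sigma-1|=o_p(\epsilon_n)$. In Lemmas 3–6, $u_s$ denotes either $u(s)-\epsilon_n$ or $u(s)+\epsilon_n$.

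We use the description of a Gaussian process at an upcrossing that originates with Kac and Slepian (1959). Let $\dot g_{t,s}$ be $\partial_tg_{t,s}$ scaled to unit $L^2$ norm; it is orthogonal to $g_{t,s}$. Take a Wiener process $W^0$ and an independent $\zeta$ with density $xe^{-x^2/2}$, $x>0$. Define $dW^{t,s}=dW^0+\eta_s\,dx$, where
$$\eta_s=\left(u_s-\int g_{t,s}\,dW^0\right)g_{t,s}+\left(\zeta-\int\dot g_{t,s}\,dW^0\right)\dot g_{t,s}.$$
The weighted Rice formula states that, for an arc $I$ and a measurable $\phi\ge0$,
$$E\sum_t\phi(t,W)=e^{C-s-u_s^2/2}\int_I\sum_\pm E\phi(t,\pm W^{t,s})\,dt.\tag{A.3}$$
The left sum runs over upcrossings of $u_s$ by $|G(\cdot,s)|$ in $I$. See Azaïs and Wschebor (2009, thm. 6.4) and Leadbetter, Lindgren, and Rootzén (1983, chap. 10). The formula for bounded continuous weights extends to measurable ones because both sides define finite measures. The upcrossing rate is
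$$2e^{C-s-u_s^2/2}=\theta e^{-\psi_s}+o(1).\tag{A.4}$$

*Lemma 3.* If $|I|=O(n^{-1/10})$ and $\mathcal U$ is the number of these upcrossings in $I$, then
$$E[\mathcal U-1\{\mathcal U\ge1\}]=O(|I|a^{-1.3}).$$

*Proof.* The difference counts upcrossings that are followed by another in $I$. By (A.3), it suffices to bound the chance of a later upcrossing under $W^{t,s}$. In that model
$$G(t+e^s\tau,s)=u_s\rho(\tau)+Z(\tau),\qquad\rho(\tau)=V^{-2}\int K(x)K(x+\tau)\,dx,$$
with $Z(0)=0$ and $Z'(0)=\zeta|\rho''(0)|^{1/2}$.

Because $K'$ has bounded variation, $\rho''$ is Lipschitz, and increments of $Z'$ over distance $\Delta$ are $O(\Delta^{1/2})$ in every $L^k$. Apply Kolmogorov's continuity criterion and Markov's inequality. Outside an event of probability $O(a^{-2})$, both $\sup|Z|$ and the Hölder constant of order $.4$ of $Z'$ on $[0,2]$ are at most $a^{.01}$.

Since $|\rho(\tau)|<1$ for $\tau\ne0$, a further upcrossing in $(0,2]$ must then occur at an arbitrarily small $\tau$, where $G>0$. The slope there is nonnegative, whereas the chord from 0 has slope zero. Subtraction gives
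$$0\le-ca\tau+a^{.01}\tau^{.4},$$
so $\tau^{.4}=O(a^{-.66})$. The zero chord slope now gives $\zeta=O(a\tau+a^{.01}\tau^{.4})=O(a^{-.65})$, an event of probability $O(a^{-1.3})$. For $\tau>2$ the path is that generated by $W^0$, and an upcrossing has probability $O(|I|)$. ∎

Fix $t$ in the closure of a block $T$, and fix the sign in (A.3). We construct $W^{t,s}$ for all $s$ from the same $W^0$ and $\zeta$. Let $Q(v;s)$ be $Q(v)$ evaluated at $\pm W^{t,s}$. Thus $s$ is the scale of the peak and $v$ is the trial log bandwidth. Define $\mathcal E$ by
$$Q(v;s)=r(v)+a^2D_T(v,s)-a^2\int_Tg_{t,s}^2+\mathcal E(v,s),\tag{A.5}$$
where $D_T(v,s)=\int_T(g_{t,s}-k_v*g_{t,s})^2$. Put $\mathcal E'=\partial_v\mathcal E$ and $\Lambda(v)=a^2+\ell e^{-v}$.

*Lemma 4.* Outside an event of probability $O(a^{-2})$, the following hold for all $v$ and $s$:

- $|\mathcal E|+|\mathcal E'|\le a^{.01}\Lambda(v)^{1/2}$.
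- $\mathcal E'$ changes by at most $a^{.01}\Lambda(v)^{1/2}\Delta^{.4}$ when $(v,s)$ moves a distance $\Delta\le1$.

Under the original law of $W$, the supremum of $|Q-r|$ over a unit interval containing $v$ is $O((\ell e^{-v})^{1/2})$ in every $L^k$.

*Proof.* Let $S_v$ denote convolution with $k_v$, and let $1_T$ act by multiplication. Then $Q(v)-r(v)$ is the sum of the Wiener integral of $f_v$ and the centered Gaussian quadratic form with operator $\mathcal A_v$, where
$$f_v=2(S_v^*-\mathrm{Id})(1_T\beta_v),\qquad\mathcal A_v=S_v^*1_TS_v-1_TS_v-S_v^*1_T.$$
Changing the sign of $W$ only changes the sign of $f_v$, so consider the plus sign. Let $N^0$ be $Q-r$ evaluated at $W^0$. Expanding the quadratic gives
$$\mathcal E=N^0(v)+\langle f_v,\eta_s\rangle+2\int\mathcal A_v\eta_s\,dW^0+\langle\mathcal A_v\eta_s,\eta_s\rangle-a^2\langle\mathcal A_vg_{t,s},g_{t,s}\rangle.$$
The two random coefficients of $\eta_s$ are taken outside the integral.

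Dilation by $e^\Delta$ changes a compactly supported function of bounded variation by $O(\Delta)$ in $L^1$ and by $O(\Delta^{1/2})$ in $L^2$. Applying this to $K$, $K'$, and $(xK)'$ gives the following bounds. In each case, increments over distance $\Delta$ obey the same bound multiplied by $O(\Delta^{1/2})$.

- $\mathcal A_v$ and $\partial_v\mathcal A_v$ have operator norm $O(1)$ and Hilbert–Schmidt norm $O((\ell e^{-v})^{1/2})$.
- $f_v$ and $\partial_vf_v$ have supremum $O(\lambda_+^{-1/2})$. They are supported on an arc of length $O(\ell)$.
- $g_{t,s}$ and $\dot g_{t,s}$ have $L^2$ norm 1 and $L^1$ norm $O(\lambda_+^{1/2})$.
- The coefficients of $\eta_s-ag_{t,s}$ are $O(1)$ in every $L^k$.

All moments of a Gaussian polynomial of degree two are controlled by its second moment. Hence $\mathcal E$ and its mean-square derivative $\mathcal E'$ are $O(\Lambda^{1/2})$ in every $L^k$, with increments $O((\Lambda\Delta)^{1/2})$. Kolmogorov's criterion makes $\mathcal E'$ a continuous pathwise derivative and bounds all moments of the required suprema on a unit square. Use Markov's inequality with large $k$ on each of the $O(\log^2a)$ squares. The same argument for $N^0$ alone proves the last assertion. ∎

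Next we examine the nonrandom part of (A.5). By (c), the Fourier transform $\hat K$ and each of its derivatives are $O((1+|\omega|)^{-2})$. Plancherel's formula expresses $D(z)$ as a multiple of $\int|\hat K(\omega)|^2|1-\hat K(e^z\omega)|^2d\omega$. Thus $D$ has three continuous derivatives, and $D$, $D'$, $D''$ are bounded. Also $D(0)>0$ and $D(-\infty)=0$.

Let $s^\circ=s_j^\circ$ minimize the strictly convex function $r(s)+a^2D_1s$ over $\mathcal S$. Set
$$R=\ell e^{-s^\circ},\qquad\Phi(v)=r(v)+a^2D(v-s^\circ),\qquad\Theta_j=1+a^2D_2/r''(s^\circ).$$

*Lemma 5.* We have $s^\circ-s_-\to\infty$, $R\ge ca^2$, and
$$\Phi(v)-\Phi(s^\circ)\ge c(R+\ell e^{-v})\min\{(v-s^\circ)^2,1\},\qquad v\in\mathcal S.\tag{A.6}$$
If $\gamma=0$, then $\Theta_j\to1$. If $\gamma>0$, then $s^\circ\le s_+-c$ and $\Theta_j=\Theta(p_j)$, where $p_j=a^2D_1/(V^2R)$ lies in $(0,1]$ and $p_j-p(t)\to0$ uniformly for $t\in T_j$.

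*Proof.* Within a bounded distance of $s_-$, the term $-V^2\ell e^{-s}$ dominates $r'(s)+a^2D_1$. This proves the first claim.

If $\gamma=0$, then $a^2=o(\ell/\lambda_+)$, so $\Phi''(v)\ge V^2\ell e^{-v}/2$. Moreover, $\Phi'(s^\circ)(v-s^\circ)\ge0$ on $\mathcal S$. The assertions for this case follow.

If $\gamma>0$, the equation $r'(s)+a^2D_1=0$ is (8) for $h=n^{1/5}e^s$, with $\gamma_n$ in place of $\gamma$ and the block average of $m^2$ in place of $\mu''(t)^2$. Since $J\to\infty$, its root $h$ approaches $h(t)$ uniformly, and $\gamma_nD_1h$ approaches $p(t)$. The root is therefore interior, and $s^\circ\le s_+-c$.

Put $\tilde A=Ae^{4s^\circ}$. Then $V^2R=4\tilde A+a^2D_1$ and $r''(s^\circ)=V^2R(5-4p_j)$. These identities give the bound on $R$ and the formula for $\Theta_j$. They also give
$$\Phi(s^\circ+z)=\tilde A[e^{4z}+4e^{-z}]+a^2[D(z)+D_1e^{-z}].$$
Each bracket exceeds its value at 0 by at least $c(1+e^{-z})\min(z^2,1)$. For the second bracket, use (6) and $D_1+D_2>0$. This proves (A.6). ∎

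Call $v\in\mathcal S$ a *near-minimizer* if $Q(v)\le\min_{\mathcal S}Q+a^{-4}\ell/\lambda_+$. Call $s$ *weakly selected* if some near-minimizer is within $\delta$ of $s$, and *strongly selected* if all are. The *core* $T(s)$ consists of the points of $T$ farther than $e^s\log a$ from both ends.

*Lemma 6.* Let $M^+$ (respectively $M^-$) be the set of $s$ that are weakly (respectively strongly) selected by $Q(\cdot\,;s)$. When the bounds of Lemma 4 hold, so do the following.

(i) For a constant $c_0>0$, $M^+$ contains no $s$ with $\ell e^{-s}\le c_0a^2$.

(ii) Each set $\{s\in M^\pm:t\in T(s)\}$ lies within $d=a^{-.98}$ of $s^\circ$ and has measure at most $2\delta(\Theta_j+o(1))$. If $t\in T(s^\circ+1)$, each has measure $2\delta(\Theta_j+o(1))$.

*Proof.* Assertion (i) is vacuous if $\gamma=0$. Otherwise $K$ is symmetric. Since $\ell\ge5\lambda_+$, for $v\in\mathcal S$ with $|v-s|\le\delta$ we have
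$$D_T(v,s)\ge\tfrac12D(v-s)=\tfrac12D(0)+o(1).$$
Choose $z_0>0$ with $D(-z_0)\le D(0)/8$, and then $c_0$ with $V^2e^{z_0}c_0\le D(0)/8$. If $\ell e^{-s}\le c_0a^2$, then $s-z_0\in\mathcal S$, and (A.5) gives
$$Q(v;s)-Q(s-z_0;s)\ge a^2[D(0)/4-o(1)].$$
So $v$ is not a near-minimizer.

For (ii), let $t\in T(s)$. Then $D_T(v,s)=D(v-s)$ unless $e^v+e^s>e^s\log a$. In that case the difference is at most $\|k_v\|_2^2\|g_{t,s}\|_1^2=O(1/\log a)$.

First suppose that $|s-s^\circ|>d$ and that $v\in\mathcal S$ is within $\delta$ of $s$. By the definition of $s^\circ$, the quantity $r'(s)+a^2D_1$ has the sign of $s-s^\circ$ and magnitude at least
$$V^2\ell|e^{-s}-e^{-s^\circ}|\ge cd\Lambda(s).$$
Move $v$ toward $s^\circ$ through a distance $c_1d$. Along the way, $\partial_vQ$ differs from $r'(s)+a^2D_1$ by $O((c_1d+\delta+a^{-.99})\Lambda(s))$. For a small fixed $c_1$, the criterion therefore falls by at least $cd^2\Lambda(s)$. This exceeds $a^{-4}\ell/\lambda_+$, so $s\notin M^+$.

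Now suppose that $|s-s^\circ|\le d$, and put $z=\min(|v-s^\circ|,1)$. The difference between $Q(v;s)-Q(s^\circ;s)$ and $\Phi(v)-\Phi(s^\circ)$ is
$$O(a^2dz)+O\big(a^{.01}(R+\ell e^{-v})^{1/2}z\big)+o(a^2)1\{z=1\}.$$
By (A.6), all near-minimizers lie within $c_2d$ of $s^\circ$ for a constant $c_2$.

On $\mathcal V=\{v\in\mathcal S:|v-s^\circ|\le2c_2d\}$, Taylor's formula and Lemma 4 give
$$\partial_vQ(v;s)=H[v-L(s)]+O(Ra^{-4/3}),$$
where $H=r''(s^\circ)+a^2D_2$ is of exact order $R$, and
$$L(s)=s^\circ+\vartheta(s-s^\circ)-\frac{r'(s^\circ)+a^2D_1+\mathcal E'(s^\circ,s^\circ)}H,\qquad\vartheta=\frac{a^2D_2}H.$$
Indeed, the remainders are $O(Rd^2)$ and $O(a^{.01}R^{1/2}d^{.4})=O(Ra^{-1.382})$.

If $v_0$ is the point of $\mathcal V$ nearest to $L(s)$, integration yields
$$Q(v;s)-Q(v_0;s)\ge\tfrac12H(v-v_0)^2-cRa^{-4/3}|v-v_0|,\qquad v\in\mathcal V.$$
Every near-minimizer is thus $v_0+O(a^{-4/3})$. In particular, $|v_0-s^\circ|<2c_2d$, which forces $v_0=\min\{L(s),s_+\}$. Consequently, every near-minimizer $v$ satisfies
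$$s-v=F(s)+o(\delta),\qquad F(s)=s-\min\{L(s),s_+\}.$$

The function $F$ is increasing and piecewise linear, with slopes $1-\vartheta=1/\Theta_j$ and 1. The definition of $s^\circ$ gives $F(s^\circ)=O(a^{-.99})=o(d)$, including when $s^\circ=s_+$. If $\gamma=0$, both slopes tend to 1. If $\gamma>0$, only the first slope occurs within $d$ of $s^\circ$, because $s^\circ\le s_+-c$. In either case, $\{s:|F(s)|\le\delta+o(\delta)\}$ lies within $d$ of $s^\circ$ and has length $2\delta(\Theta_j+o(1))$. ∎

*Completion of the proof.* We show that
$$P_n=\exp\Big\{-\theta\ell\sum_{j}\Theta_je^{-\psi_{s_j^\circ}}\Big\}+o(1).\tag{A.7}$$
By Lemma 1 and (4), with probability tending to 1 each $\log\tilde\lambda_j$ is a near-minimizer of $Q_j$ and is within $\delta$ of $\log\hat\lambda_j$. Lemmas 1 and 2 then give, with probability tending to 1, two implications for all $j$, all $t\in T_j$, and all $s$ within $2\delta$ of $\log\hat\lambda_j$:
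$$|G(t,s)|\ge u(s)+\epsilon_n\ \Longrightarrow\ \text{the band misses }\mu(t)\ \Longrightarrow\ |G(t,s)|>u(s)-\epsilon_n.\tag{A.8}$$
By passing to subsequences, we may treat two cases separately.

*Case 1: $J>n^{1/10}$.* Let $\mathcal U_j^\pm(s)$ count the upcrossings of $u(s)\mp\epsilon_n$ by $|G(\cdot,s)|$ in the core $T_j(s)$. Let $\mathcal U_j^e(s)$ count those of $u(s)-\epsilon_n$ in the rest of the block, plus one if that level is reached or exceeded at its left endpoint. Define
$$X_j^+=\frac1{2\delta}\int\mathcal U_j^+(s)\,1\{s\text{ is weakly selected by }Q_j\}\,ds,$$
$$X_j^-=\frac1{2\delta}\int1\{\mathcal U_j^-(s)\ge1\}\,1\{s\text{ is strongly selected by }Q_j\}\,ds.$$
Define $X_j^e$ like $X_j^+$, using $\mathcal U_j^e$. The integrals are over the $\delta$-neighborhood of $\mathcal S$.

We have $0\le X_j^-\le1$. By (A.8), $X_j^->0$ implies a miss in $T_j$, and a miss implies $X_j^++X_j^e\ge1$. Hence
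$$E\prod_j(1-X_j^+)_+-\sum_jEX_j^e-o(1)\le P_n\le E\prod_j(1-X_j^-)+o(1).\tag{A.9}$$

To evaluate $EX_j^\pm$, apply (A.3), and integrate over $s$ first for each fixed $t$. Lemma 6(ii) and (A.4) give
$$EX_j^\pm=\theta\ell\big[\Theta_je^{-\psi_{s_j^\circ}}+o(1)\big].\tag{A.10}$$
Here $|T_j(s_j^\circ+1)|=\ell(1-o(1))$, because $R\ge ca^2$. The exceptional event in Lemma 4 contributes $O(\ell a^{-2}\delta^{-1}\log a)=o(\ell)$. For $X_j^-$, replacing the indicator by the count costs $O(\ell a^{-1.3}\delta^{-1}\log a)=o(\ell)$, by Lemma 3.

The integrand of $X_j^e$ has expectation $O(\ell a^{-2}\log a)$ for each $s$. If $\ell e^{-s}>c_0a^2$, this follows from (A.4), the length $2e^s\log a$ of the edges, and the endpoint probability $O(e^s)$. If $\ell e^{-s}\le c_0a^2$, use (A.3) and Lemma 6(i) for the upcrossings.

For the endpoint in the latter case, condition on $G(t,s)=y$. The noise is then $W^0$ shifted by $(y-\int g_{t,s}dW^0)g_{t,s}$. For $u_s\le|y|\le u_s+1$, the proofs of the bound on $\mathcal E(\cdot,s)$ and of Lemma 6(i) apply unchanged. Weak selection thus has conditional probability $O(a^{-2})$. Larger $|y|$ have probability $O(e^se^{-a})$. We conclude that $\sum_jEX_j^e=O(a^{-2}\delta^{-1}\log^2a)\to0$.

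For either sign, let $I_j$ be Bernoulli variables that, given $W$, are independent with success probabilities $\min(X_j^\pm,1)$. The corresponding expected product in (A.9) is $P(\sum I_j=0)$. Since $\ell\ge5\lambda_+$, each $I_j$ is independent of the family indexed by blocks other than $j-1$, $j$, and $j+1$ (modulo $J$). For such variables, theorem 1 of Arratia, Goldstein, and Gordon (1989) gives
$$\Big|P\Big(\sum I_j=0\Big)-e^{-\sum EI_j}\Big|\le3J\max_j(EI_j)^2+2\sum_jEI_jI_{j+1}.$$

Now $X_j^\pm\le(2\delta)^{-1}\int\mathcal U_j^\pm(s)\,ds$. These upper bounds depend on increments of $W$ in disjoint blocks, so they are independent. Their means are $O(\ell\delta^{-1}\log a)$. The error of the Poisson approximation is therefore $O(\ell\delta^{-2}\log^2a)\to0$. With (A.9) and (A.10), this proves (A.7).

*Case 2: $J\le n^{1/10}$.* Here $\gamma=0$ and $\ell/\lambda_+\ge cn^{1/10}$. The last assertion of Lemma 4, with large $k$, gives
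$$\max_j\sup_{\mathcal S}|Q_j-r_j|=O_p(n^{-c}\ell/\lambda_+).$$
The term $a^2D_1s$ is also of at most this order, and $r_j''\ge V^2\ell/\lambda_+$. Thus all near-minimizers are within $O_p(a^{-2})$ of their $s_j^\circ$, and (A.8) applies with the nonrandom choice $s=s_j^\circ$.

Cut each block into arcs of length between $n^{-1/10}/2$ and $n^{-1/10}$. By (A.4), the chance of an exceedance within $2\lambda_+$ of an end of any arc is $O(n^{1/10}\lambda_+)\to0$. Exceedances in the remaining parts are independent across arcs. By (A.4) and Lemma 3, an arc $I\subset T_j$ has one with probability $\theta|I|(e^{-\psi_{s_j^\circ}}+o(1))$. Since $\Theta_j\to1$, (A.7) follows.

With $\psi=0$, (A.7) and Lemma 5 prove parts 1 and 2. For the adjusted band, $\psi_{s_j^\circ}=\log\Theta_j$ when $\gamma>0$, and both quantities tend uniformly to 0 when $\gamma=0$. This proves part 3. ∎

The two consistency statements in Section 2 follow from the same bounds. For $J=1$, we have $s_1^\circ=\log\lambda_0+O(n^{-c})$, where $\lambda_0=[V^2/(4nB^2\int\mu''^2)]^{1/5}<\lambda_+$, and Case 2 applies.

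If $J\to\infty$ and $J=o(n^{1/5})$, sum the last bound of Lemma 4, divided by $\ell e^{-v}$, over unit intervals. For the block containing a fixed $t$, this gives $\sup_{\mathcal S}|Q-r|/r=O_p((\lambda_+/\ell)^{1/2})\to0$. Hence $r(\log\tilde\lambda_j)/\min_{\mathcal S}r\to1$ in probability, which is the asserted local consistency.
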